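# Adaptive Sorting with Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully oblivious algorithm that sorts indivisible records spends $\Omega(N\log N)$ time on every input, even a sorted one. Chan, Chung, Maggs, and Shi showed that differential obliviousness escapes this bound for merging two lists and for sorting short keys. We ask which inputs of the general sorting problem admit such a saving.

Plot each record at the point (position, rank), and let $r_k(i)$ be the distance from record $i$ to its $k$-th nearest neighbor. For constant $\epsilon\le1$ and $\exp(-\mathrm{polylog}\,N)\le\delta\le1/N$, we give a sorting algorithm that is $(\epsilon,\delta)$-differentially oblivious on all inputs and runs in expected time $O(\sum_i\log r_k(i))$, where $k=\Theta(\epsilon^{-1}\log N)$. In particular, it sorts inputs that avoid any fixed permutation pattern in expected time $O(N\log\log N)$, without knowing the pattern.

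Among always-correct balls-and-bins algorithms with $O(1)$ registers, our algorithm is worst-case optimal for every infinite hereditary class of permutations. It is also optimal in terms of the number of runs, monotone subsequences, or inversions. The choice of $k$ is optimal up to a constant factor.

**Additional Key Words and Phrases:** differential obliviousness, adaptive sorting, pattern avoidance

## 1 INTRODUCTION

Consider an encrypted table of hospital stays, stored in order of admission, that a secure processor must reorder by date of discharge. The two orders are similar, and an adaptive sorting algorithm would finish quickly. Its memory accesses, however, would identify each patient whose stay was unusually long. A fully oblivious algorithm hides these patients, but it behaves identically on all tables. With indivisible records it therefore always takes $\Omega(N\log N)$ time [13].

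*Differential obliviousness.* Chan, Chung, Maggs, and Shi [5] proposed requiring only that the access pattern be differentially private. Under this requirement they merge two sorted lists, and stably sort records with 1-bit keys, in $O(N\log\log N)$ time. Each task has its own algorithm, which relies on a promise about the input. In both tasks the input is a union of two increasing subsequences. This suggests a broader question.

> *What kind of order in its input can a differentially oblivious sorting algorithm exploit, and can it find that order by itself?*

*Our results and contributions.* The useful kind of order is clustering in groups of about $\epsilon^{-1}\log N$ records. We give one algorithm that exploits such clusters at all distance scales. We also show that clusters smaller by a constant factor may give no asymptotic saving at all.

### 1.1 Measuring Order by Nearest Neighbors

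For an input $x=(x_1,\dots,x_N)$, let $\pi(i)$ be the rank of record $i$, with ties broken by position. Define
$$\mathrm{dist}(i,l)=\max\{|i-l|,\ |\pi(i)-\pi(l)|\}.$$
Let $r_m(i)$ be the distance from $i$ to the $m$-th nearest other record, with $r_m(i)=N$ if $m\ge N$. Our measure of disorder is
$$\Phi_m(x)=\sum_{i=1}^N\log r_m(i).$$
Here $\log$ has base 2. At most $2r$ other records lie within distance $r$ of any record, so $N\log(\min\{m,N\}/2)\le\Phi_m(x)\le N\log N$.

Throughout, $N$ is sufficiently large, $0<\epsilon\le1$, and $0<\delta\le1/N$. We put
$$k=\lceil1000\,\epsilon^{-1}\ln N\rceil,\qquad \Lambda=\log\min\{N,\ \epsilon^{-1}\log(1/\delta)\}.$$
The parameters are *typical* if $\epsilon$ is constant and $\delta\ge\exp(-\mathrm{polylog}\,N)$. In that case $\Lambda=\Theta(\log\log N)$ and $N\Lambda=O(\Phi_k(x))$.

### 1.2 Our Results

All results are in the model of Section 2. In particular, an algorithm must be correct and private on *all* inputs, including those on which it is slow.

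**Theorem 1.1 (Adaptive differentially oblivious sorting).** *There is an $(\epsilon,\delta)$-differentially oblivious stable sorting algorithm that examines keys only by comparing them and has expected running time $O(\Phi_k(x)+N\Lambda)$ on every input $x$.*

A permutation *avoids* a pattern $\sigma$ if none of its subsequences is ordered like $\sigma$. A class of permutations is *hereditary* if it is closed under taking patterns. It is *proper* if it omits some permutation.

**Theorem 1.2 (Tight bounds for structured inputs).** *Let the parameters be typical, and let $1\le w\le N/2$ be an integer. The table gives the optimal worst-case expected time of $(\epsilon,\delta)$-differentially oblivious sorting on each family of inputs. The algorithm of Theorem 1.1 attains all of these bounds.*

| Inputs | Optimal time |
|---|---|
| $\pi$ lies in a fixed infinite proper hereditary class | $\Theta(N\log\log N)$ |
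| at most $w$ sorted runs | $\Theta(N\log w+N\log\log N)$ |
| a union of at most $w$ monotone subsequences | $\Theta(N\log w+N\log\log N)$ |
| at most $wN$ inversions | $\Theta(N\log w+N\log\log N)$ |
| $\Phi_k(x)\le B$, where $N\log(2k)\le B\le N\log N$ | $\Theta(B)$ |

Infinite hereditary classes thus obey a dichotomy. The class of all permutations costs $\Theta(N\log N)$, and every other one costs the same as merging two lists, up to a constant depending on the class.

The next theorem explains why the $k$-th neighbor appears. Let $g^*=\min\{N^{1/5},(\ln N)/(8\epsilon)\}$.

**Theorem 1.3 (Limits of small clusters).** *Fix an $(\epsilon,\delta)$-differentially oblivious sorting algorithm, a permutation $\pi$, and an integer $1\le g\le g^*$. There is an input $x'$ with*
$$\Phi_m(x')\le\Phi_m(\pi)+N\log(g\log^3N)+O(N)\qquad\text{for all }m,$$
*on which the expected running time is $\Omega\big(N\Lambda+\max\{0,\Phi_g(\pi)-2\epsilon gN\}\big)$.*

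Without privacy, one near neighbor is enough. One can sort in time $O(N+U(x))$, where $U(x)=\sum_{i\ge2}\log\min_{l<i}\mathrm{dist}(i,l)$ is the *unified bound* [2, 12]. This guarantee does not survive privacy.

**Corollary 1.4 (The threshold).** *Let the parameters be typical, and let $g=\lfloor(\ln N)/(8\epsilon)\rfloor$. Every $(\epsilon,\delta)$-differentially oblivious sorting algorithm takes expected time $\Omega(N\log N)$ on some input for which both $\Phi_{g-1}$ and $U$ are $O(N\log\log N)$. Hence Theorem 1.1 fails if $1000$ is replaced by $1/10$ in the definition of $k$.*

Our bounds also determine when clustering is enough to break the $N\log N$ barrier. For a family $\mathcal F$ of permutations, let $\mathcal F^*$ contain the inputs that are about as clustered as a member of $\mathcal F$. Precisely, $x\in\mathcal F^*$ if some $\pi\in\mathcal F$ of the same length has $\Phi_m(x)\le\Phi_m(\pi)+5N\log\log N$ for all $m$.

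**Corollary 1.5 (Breaking the barrier).** *Fix $\delta=\delta(N)$ in the typical range. The following are equivalent.*

1. *For every constant $\epsilon\in(0,1]$, some $(\epsilon,\delta)$-differentially oblivious sorting algorithm has worst-case expected time $o(N\log N)$ on $\mathcal F^*$.*
2. *For every constant $C>0$, we have $\Phi_{\lceil C\log N\rceil}(\pi)=o(N\log N)$ uniformly over $\pi\in\mathcal F$.*

Our time bounds hold in expectation. We claim optimality only in the senses stated above, and not on each individual input.

### 1.3 Closely Related Work

The closest work is that of Chan et al. [5]. For typical parameters, Theorem 1.1 recovers their sorting and merging bounds in expectation. It also removes their restriction on the key universe for merging. We borrow their use of bins with secret random loads, located by private prefix sums, and their coupling argument for such bins. Our lower bounds use their access pattern graphs, which build on [13, 16].

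Zhou, Shi, Chan, and Maimon [18] study composition and give compaction that is private under edit distance. Beimel, Nissim, and Zaheri [4] obtain input-dependent running times for searching and prefix sums. Guo, Hong, and Li [11] construct optimal differentially oblivious priority queues with polylogarithmic private memory. With $O(1)$ registers, their entropy argument already gives the $\Omega(N\log N)$ bound for unrestricted sorting. We know of no earlier differentially oblivious sorting algorithm that adapts to unknown order in its input.

Without privacy, Opler [15] sorts pattern-avoiding inputs in linear time using the Marcus–Tardos theorem [14]. Van der Hoog, Rotenberg, and Rutschmann [12] show that the unified bound subsumes this running time and the classical measures of presortedness. Our count of records near grid lines in Section 3.5.2 parallels their Lemma 14.

Our rule for selecting dense cells adapts the level-dependent, clipped thresholds of PrivTree [17]. See [10] for a bottom-up variant and [3] for recent work on private heavy nodes. Sampling empty cells without enumerating them is an idea from private sparse histograms [7]. The additional difficulty here is that the counts are not available, since finding the cell of every record is itself a sorting problem.

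### 1.4 Paper Organization

Section 2 fixes the model. Section 3 proves Theorem 1.1 and the upper bounds in Theorem 1.2. Section 4 proves the lower bounds and the two corollaries.

## 2 DEFINITIONS

### 2.1 Model of Computation

We use the balls-and-bins RAM of [5]. A record consists of a key and an opaque ball, which can be moved or copied but not encoded. A word holds a record or an $O(\log N)$-bit integer. The CPU has $O(1)$ private registers. The adversary sees the *access pattern*, which lists the address and type of each memory access.

We adopt the unit-cost sampling convention of [5, Section 2.1.1]: the CPU can privately draw a Bernoulli or geometric variable, with a parameter given by an explicit formula, in one step.

A sorting algorithm must output the stably sorted array with probability 1. Our algorithm accepts keys from any totally ordered set. Our lower bounds use integer keys in $[-N,2N]$ and allow arbitrary computation on them.

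### 2.2 Differential Obliviousness

Two inputs of length $N$ are *neighboring* if deleting one record from each makes them equal. This includes changing one key in place, which is the only case our lower bounds use. Neighboring inputs for merging in [5] are at most two such steps apart.

**Definition 2.1 ([5]).** An algorithm is *$(\epsilon,\delta)$-differentially oblivious* if, for all neighboring $x,x'$ and every set $S$ of access patterns,
$$\Pr[\mathbf{Accesses}(x)\in S]\le e^\epsilon\Pr[\mathbf{Accesses}(x')\in S]+\delta.$$

Iterating the definition shows that inputs differing in at most $g$ keys satisfy
$$\Pr[\mathbf{Accesses}(x)\in S]\le e^{\epsilon g}\Pr[\mathbf{Accesses}(x')\in S]+ge^{\epsilon g}\delta.\tag{1}$$

## 3 ADAPTIVE SORTING: UPPER BOUNDS

### 3.1 Intuition

We cover the plot with nested grids whose side lengths are squared from one level to the next. Columns are intervals of positions, and rows are intervals of ranks. We privately declare some dense cells *open*.

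A record moves up through wider and wider columns until its cell is open. There it crosses to the row of that cell, and it then moves down through narrower and narrower rows. Oblivious sorting at width $r$ costs $O(\log r)$ per record. These costs grow geometrically with the level, so record $i$ pays about $\log r_k(i)$ in total.

To find dense cells without knowing the ranks, we sort a sample of $O(N/\log N)$ keys. We then count exactly the cells that the sample hits. A rejection step makes the probability of opening a cell a prescribed function of its count, so sampling plays no part in the privacy analysis.

### 3.2 Preliminaries

Set
$$\eta=\epsilon/125,\quad\lambda=\lceil6\ln(1/\delta)\rceil,\quad Z=\lambda k,\quad p=3/k,\quad M=\lceil N/(2Z)\rceil.$$
If $Z^2>N$, then $\Lambda=\Omega(\log N)$, and a sorting network [1] proves Theorem 1.1. Assume from now on that $Z^2\le N$. Then $\log Z=O(\Lambda)$.

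Let $K_j=Z^{2^j-1}$ and $M_j=\lceil M/K_j\rceil$. Let $J\ge1$ be least with $K_J\ge M$. Since $K_{J-1}<M\le N/Z$, we have
$$2^J\log Z\le2\log N,\qquad J\le\log Z,\qquad \eta k\ge8\ln N\ge2J,\qquad M_j\le2M/K_j\ \ (j<J).\tag{2}$$

The distribution $\mathrm{Lap}(b)$ gives each integer $z$ probability proportional to $e^{-|z|/b}$. If $\xi\sim\mathrm{Lap}(b)$ and $b\le k$, then $\mathbb E|\xi|\le b$ and $\Pr[|\xi|>Z]\le2e^{-\lambda}$.

**Fact 3.1 (Private prefix sums [6, 8]; see [5, Fact 3.1]).** *There is an oblivious $O(M)$-time algorithm that estimates all prefix sums of $M$ nonnegative integers and is $(\eta,0)$-differentially private under changes of $\ell_1$-norm 1. Except with probability $e^{-\lambda}$, all errors are at most an integer $s=O(\eta^{-1}\lambda\log N)=O(Z)$.*

We use two oblivious primitives. Each takes an array $X$ of records and dummies, together with $n$ disjoint, possibly empty key intervals whose endpoints are secret. Either can be told to ignore flagged records.

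- **Count** finds the number of records in each interval.
- **Split** also takes public lengths $L_1,\dots,L_n$. It moves as many records of interval $i$ as will fit into a new array of length $L_i$, padded with dummies. The other records stay in $X$.

To implement them, sort the endpoints together with the records, scan to count and label the records, and apply oblivious bin placement [5, Appendix A.2]. The time is $O(T\log T)$ for $T=|X|+n+\sum_iL_i$. The access pattern depends only on the lengths.

### 3.3 A Private Sketch of the Plot

We first describe what the algorithm reveals, without regard to efficiency.

*The random grid.* Mark each positive integer independently with probability $p$. Let $t_0=0$, and let $t_b$ be the $(12\lambda b)$-th marked integer. The *bins* are $(t_{b-1},t_b]$ for $1\le b<M$, together with $(t_{M-1},\infty)$.

The gaps $t_b-t_{b-1}$ are independent, with a common negative binomial law $q$. Chernoff bounds for $\mathrm{Bin}(2Z,p)$ and $\mathrm{Bin}(8Z,p)$ show that a gap lies in $(2Z,8Z]$ except with probability $e^{-2\lambda}+e^{-3\lambda}\le e^{-\lambda}$. Also, for $\ell\ge2Z$,
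$$\frac{q(\ell+1)}{q(\ell)}=\frac{1-p}{1-(12\lambda-1)/\ell}\in\Big[1-p,\frac1{1-2p}\Big]\subseteq[e^{-\eta},e^\eta].\tag{3}$$

Draw two independent binnings, one for positions and one for ranks. Group the position bins consecutively, $K_j$ at a time, into level-$j$ *columns*. Group the rank bins into level-$j$ *rows* in the same way. Columns and rows are both called *strips*. Level $J$ has one column and one row.

For $j<J$, a level-$j$ *cell* is the product of a level-$j$ column and a level-$j$ row. Its parent is the level-$(j+1)$ cell containing it, if $j+1<J$. Let $c(Q)$ be the number of records in cell $Q$.

*The sketch.* Define
$$f_j(c)=\tfrac34\min\{1,\ 2^je^{\eta(c-k)}\}.$$
By (2),
$$f_j(c)\le N^{-3}\qquad\text{whenever }c<k/2.\tag{4}$$
The grid stays secret. The sketch consists of the following four parts, with independent noise throughout.

- **(S1) The set of open cells.** Each level-$j$ cell $Q$ *fires* independently with probability $f_j(c(Q))$. A cell is *open* if it or one of its descendants fires.
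- **(S2) A capacity for each open cell.** Let $\mathrm{own}(Q)$ count the records of $Q$ that lie in no open child. Release $\mathrm{cap}(Q)=\max\{0,\mathrm{own}(Q)+\xi_Q\}$, where $\xi_Q\sim\mathrm{Lap}(1/\eta)$.
- **(S3) A size for each strip $S$ of level $j<J$.** Let $\mathrm{rest}(S)$ be the number of records in $S$ minus $\sum_Q\min\{\mathrm{own}(Q),\mathrm{cap}(Q)\}$. The sum is over open cells of level at most $j$ inside $S$. Release $\mathrm{size}(S)=\mathrm{rest}(S)+Z+\xi_S$, where $\xi_S\sim\mathrm{Lap}(k)$.
- **(S4) Prefix sums of the bin loads** on both axes, estimated by Fact 3.1.

Given the grid, the distribution of the sketch depends only on the histogram of level-0 counts.

**Lemma 3.2.** *As a function of this histogram, the sketch is $(11\eta,0)$-differentially private under changes of $\ell_1$-norm 1.*

*Proof.* Add one record. It lies in a chain of cells $Q_0,\dots,Q_{J-1}$, whose previous counts satisfy $c_0\le\dots\le c_{J-1}$.

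A given ancestor-closed set is the open set exactly when its minimal cells fire and no cell outside it fires. Its probability is therefore a product, and only factors on the chain change. At most one $Q_j$ is a minimal open cell, and its factor grows by at most $e^\eta$.

The factors $1-f_j(c_j)$ of non-open cells can only shrink, and they remain at least $1/4$. Put $v_j=2^je^{\eta(c_j-k)}$, so that $v_{j+1}\ge2v_j$. Then
$$\sum_j\ln\frac{1-f_j(c_j)}{1-f_j(c_j+1)}\le4\sum_j\big(f_j(c_j+1)-f_j(c_j)\big)\le3(e^\eta-1)\sum_{j:\,v_j<1}v_j\le6(e^\eta-1)\le7\eta.$$
Thus (S1) has privacy loss at most $7\eta$.

Given (S1), at most one value $\mathrm{own}(Q)$ changes, and it changes by 1. So (S2) costs $\eta$. Given (S1) and (S2), the value $\mathrm{rest}(S)$ changes only for the $2J$ strips containing the new record, and by at most 1. So (S3) costs $2J/k\le\eta$. Finally, (S4) costs $2\eta$. ∎

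**Lemma 3.3.** *Over the random grid, the sketch is $(\epsilon,6e^{-\lambda})$-differentially private with respect to neighboring inputs.*

*Proof.* Let $x^-$ be $x$ with one record deleted, and define its sketch with the same parameters. On one axis, let $z$ be the coordinate of the deleted record, and let $b$ be least with $t_b\ge z$. Consider the map that decreases $t_{b+1},t_{b+2},\dots$ by 1.

This map preserves $b$ and shortens only gap $b+1$. It is a bijection from the binnings in which this gap exceeds $2Z$ to those in which it is at least $2Z$. Since $b$ is a stopping time, gap $b+1$ has law $q$, so both sets have probability at least $1-e^{-\lambda}$. By (3), the map changes probabilities by a factor within $e^{\pm\eta}$.

The deletion decreases every coordinate above $z$ by 1. Under the map, every remaining record therefore keeps its bin, except possibly the one at coordinate $t_b+1$. Apply the map on both axes. One record disappears and at most two change cells, so the two histograms are at $\ell_1$-distance at most 5.

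By Lemma 3.2, the sketches of $x$ and $x^-$ satisfy the privacy inequality in both directions, with parameters $(57\eta,2e^{-\lambda})$. Neighboring inputs share such an $x^-$. Chaining the two inequalities gives parameters $(114\eta,6e^{-\lambda})$. ∎

### 3.4 Detailed Algorithm

Append to each key its position, so that keys are distinct. The input array is never overwritten. To *abort* means to sort it with a sorting network. The algorithm aborts as soon as a noise value $\xi$ has $|\xi|>Z$ or a prefix-sum error exceeds $s$. All sorting below is oblivious.

**Sample$(X)$.** Mark each record of $X$ independently with probability $p$. By sorting, copy the marked keys into a padded array of length $\lceil2p|X|\rceil+\lambda$. Abort if they do not fit. By a Chernoff bound, this has probability at most $e^{-\lambda}$.

For $c\ge1$, define
$$\alpha_j(c)=\frac{f_j(c)-f_j(0)}{(1-f_j(0))\,\big(1-(1-p)^c\big)}.$$
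This is a probability, because $f_j(c)\le1-(1-p)^c$. For $c<k/2$ this inequality follows from (4). For $c\ge k/2$ its right side is at least $1-e^{-3/2}>3/4$.

**AdaptiveSort$(x)$:**

1. *Create the position bins.* Draw $t_1,\dots,t_{M-1}$ by summing geometric variables. Publish estimates $D_1,\dots,D_M$ of the prefix sums of the loads, and set $D_0=0$. For each bin $a$, copy the input window $(D_{a-1}-s,D_a+s]\cap[1,N]$ to an array $X_a$. Replace the records outside bin $a$ by dummies.

2. *Create the rank bins.* Call Sample on every $X_a$, and sort the union of the samples. Let $P_1,\dots,P_{M-1}$ be every $12\lambda$-th sampled key, using $+\infty$ once the keys run out. Set $P_0=-\infty$ and $P_M=+\infty$. Rank bin $b$ is the key interval $(P_{b-1},P_b]$. These pivots stay secret.

3. *Move up.* For $j=0,\dots,J-1$, each level-$j$ column $A$ has an array $X_A$. Do the following.

   (a) Call Sample on every $X_A$. Sort all samples together with the pivots that bound level-$j$ rows. By scanning, tag each sampled key with the index and endpoints of its row, and then sort the samples back.

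   (b) Within each column, replace repeated rows in the sample by empty intervals, and Count the records of $X_A$ in each sampled row. If the count is $c\ge1$, secretly *nominate* the corresponding cell with probability $\alpha_j(c)$.

   (c) Independently, nominate every level-$j$ cell with probability $f_j(0)$. Generate these nominations by geometric jumps into a padded list of length $\lambda$, and abort if they do not fit.

   (d) Nominate the parents of the open cells of level $j-1$, if $j\ge1$. Obliviously sort all nominations, remove duplicates and dummies, and publish the result as the open cells of level $j$.

   (e) In each column, Count the unflagged records in each open cell $Q$, and use this count to publish $\mathrm{cap}(Q)$ as in (S2). Use Split to move as many of them as will fit into a *packet* of that length. Flag those that do not fit.

   (f) Count the records left in $X_A$, and use this count to publish $\mathrm{size}(A)$ as in (S3). Use Split to move them to an array of that length. Concatenate these arrays to form the arrays of level $j+1$.

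4. *Move down.* Give the array of the level-$J$ column to the level-$J$ row. For $j=J-1,\dots,0$, process each row of level $j+1$ as follows. Count its array's records in each child row $R$, publish $\mathrm{size}(R)$ as in (S3), and Split into arrays of those lengths. Append to the array of $R$ the packets of the open level-$j$ cells in $R$.

5. *Write the output.* Count the records of each rank bin, and publish estimated prefix sums $D'_b$, with $D'_0=0$. Sort each bin, and label its records with their ranks using a secret running count. Using these labels as keys, Split bin $b$ into one slot for each position of $(D'_{b-1}-s,D'_b+s]\cap[1,N]$. Scan this window of the output. Write the slot's record if it has one, and otherwise rewrite the old value.

### 3.5 Proof of Theorem 1.1

#### 3.5.1 Correctness and Differential Obliviousness

Define the *ideal run* to make the same random choices, but to store records in sets of unlimited size and never abort. Packet capacities still apply. The real run agrees with the ideal run until it aborts.

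**Lemma 3.4.** *The values published in the ideal run are distributed exactly as the sketch.*

*Proof.* Marking records independently is the same as marking ranks independently. Hence Steps 1 and 2 produce the random grid of Section 3.3.

At the start of level $j$, the set $X_A$ holds the records of $A$ that are not yet in a packet. Its unflagged records are exactly those lying in no open cell of a lower level. So Steps 3(e) and 3(f) count $\mathrm{own}(Q)$ and $\mathrm{rest}(A)$.

A cell with an open child is opened in Step 3(d). Now let $Q$ be a cell with no open child. All of its $c=c(Q)$ records are in $X_A$, so the sample hits it with probability $1-(1-p)^c$. Step 3(b) therefore nominates it with probability $(f_j(c)-f_j(0))/(1-f_j(0))$, also when $c=0$. Together with Step 3(c), the probability is $f_j(c)$. Given the past, these events are independent across the cells of level $j$, because the cells are disjoint and the coins are fresh.

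In Step 4, downward induction shows that a level-$j$ row ends up with exactly its records that are in no packet of level below $j$. Hence the count used for $\mathrm{size}(R)$ is $\mathrm{rest}(R)$, and each rank bin receives all of its records. ∎

In a run that does not abort, $\mathrm{size}(S)\ge\mathrm{rest}(S)$ for every strip, and each window contains its bin. No record is lost, so the output is correct. An aborting run is also correct.

Call a run *good* if it does not abort and the first $M$ gaps on both axes lie in $(2Z,8Z]$. There are $O(JM^2)$ possible causes of failure, each of probability at most $2e^{-\lambda}$. A run therefore fails to be good with probability at most $\gamma=N^2e^{-\lambda}\le\delta N^{-3}$.

Without an abort, every address and array length is determined by the published values. The access pattern is thus within statistical distance $\gamma$ of a fixed function of the sketch. By Lemma 3.3, the algorithm is differentially oblivious with parameters $\epsilon$ and $6e^{-\lambda}+(1+e^\epsilon)\gamma\le\delta$.

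#### 3.5.2 Running Time

Before any abort, each open cell contains a record or a cell nominated in Step 3(c). Its capacity is at most $\mathrm{own}(Q)+Z$. The arrays of each level therefore have total length $O(NZ)$, and every run takes $O(N^2)$ time. Runs that are not good contribute $O(1)$ to the expectation.

We bound the time of a good run using three quantities from the ideal run:

- $a_j$ is the number of records lying in no open cell of level below $j$;
- $E=\sum_{Q\text{ open}}(1+|\xi_Q|)$, which bounds both the number of open cells and the number of flagged records;
- $n_j=a_j+E+ZM_{j-1}$, where $M_{-1}=M$.

The level-$j$ arrays and packets have total length $O(n_j)$.

In a good run every bin holds at most $8Z$ records. This includes the last bin, since $t_M>N$. A level-$j$ strip therefore has at most $8Z^{2^j}$ records and at most $8Z^{2^j}+J\lambda$ open cells. Each operation inside it acts on an array of length $Z^{O(2^j)}$. These operations cost $O(n_j2^j\log Z)$ over all strips of level $j$.

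The global sorts at level $j$ involve $O(pn_j+\lambda M_j)$ entries, besides the open cells of levels $j-1$ and $j$. Since $p\log N=O(1)$ and $\lambda\log N\le Z$, those entries cost $O(n_j)$. The open cells cost $O(E\log N)$ over all levels. Steps 1, 2, and 5 fit within the bound for level 0.

By (2), we have $Z\sum_j2^jM_{j-1}=O(N)$ and $\sum_j2^j\log Z=O(\log N)$. The time of a good run is thus
$$O\Big(N\log Z+E\log N+\log Z\sum_{j=0}^J2^ja_j\Big).\tag{5}$$

*The term $E\log N$.* The minimal open cells are disjoint, so at most $2N/k$ of them hold $k/2$ or more records. By (4), the expected number of firing cells with fewer records is at most 1. The expected number of open cells is therefore at most $J(2N/k+1)$. Using (2),
$$\mathbb E[E]\log N\le(1+1/\eta)\,J\,(2N/k+1)\log N=O(JN)=O(N\log Z).$$

*The last term.* Fix the grid, and let $\rho_j=\sqrt{K_j}$ for $j<J$. Call record $i$ *$j$-bad* if $r_k(i)>\rho_j$, or if its position or rank is within $\rho_j$ of another level-$j$ strip on the same axis. Let $b_j$ count these records. The second condition holds for at most $4\rho_jM_j\le8M/\rho_j$ records.

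If $i$ is not $j$-bad, then its level-$j$ cell holds more than $k$ records. That cell fires with probability $3/4$, independently of lower levels. Hence $\mathbb E a_{j+1}\le\frac14\mathbb E a_j+b_j$. Multiplying by $2^{j+1}$, summing, and using $a_0=N$ gives
$$\sum_{j\le J}2^j\,\mathbb E a_j\le2N+4\sum_{j<J}2^jb_j.$$
Records near strip boundaries contribute $O(M\sum_j2^j/\rho_j)=O(N)$ to the right side.

If $r_k(i)>\rho_j$, then $2^j\log Z<2\log r_k(i)+\log Z$. For a fixed $i$, the sum of $2^j\log Z$ over all such $j$ is therefore at most $4\log r_k(i)+2\log Z$. So the expectation of (5) is $O(\Phi_k(x)+N\log Z)$. Since $\log Z=O(\Lambda)$, Theorem 1.1 follows. ∎

### 3.6 Structured Inputs

For each power of two $r\le N$, divide the plot into a fixed grid of $r\times r$ squares.

**Lemma 3.5.** *Let $c\ge1$. Suppose that a set $S$ of $n\ge1$ records meets at most $cN/r$ squares for each such $r$. Then $\sum_{i\in S}\log r_k(i)\le n\log(ckN/n)+O(n)$.*

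*Proof.* If $r_k(i)\ge r$, then the square of $i$ holds at most $k$ records. So at most $\min\{n,ckN/r\}$ records of $S$ have $r_k(i)\ge r$. Sum this bound over $r=1,2,4,\dots$. ∎

We now obtain the upper bounds of Theorem 1.2. The last row is immediate from Theorem 1.1.

*Pattern avoidance.* The members of a proper hereditary class avoid some pattern $\sigma$. The Marcus–Tardos theorem [14] says that an $n\times n$ zero-one matrix avoiding $\sigma$ has at most $c_\sigma n$ ones. Fox [9] showed that one can take $c_\sigma=2^{O(|\sigma|)}$. If $\pi$ avoids $\sigma$, then so does its matrix of nonempty squares. Lemma 3.5 with $c=2c_\sigma$ gives $\Phi_k=O(N|\sigma|+N\log k)$.

*Runs and monotone subsequences.* A monotone subsequence meets at most $4N/r$ squares. A partition into monotone subsequences of lengths $n_1,\dots,n_w$ therefore gives
$$\Phi_k\le\sum_un_u\log(N/n_u)+O(N\log k)\le N\log w+O(N\log k).$$

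*Inversions.* Record $i$ takes part in at least $|\pi(i)-i|$ inversions. With at most $wN$ inversions, at most $2wN/r$ records have $|\pi(i)-i|>r$. The other records meet at most $6N/r$ squares. Take $c=2w+6$.

## 4 LIMITS OF ADAPTIVE DIFFERENTIALLY OBLIVIOUS SORTING

Fix an $(\epsilon,\delta)$-differentially oblivious sorting algorithm. Let $T(x)$ be its expected number of memory accesses on input $x$.

### 4.1 Preliminaries: Access Pattern Graphs

As in [5, Section 4], we may assume at a constant-factor cost that the CPU holds one ball. An access pattern defines a directed graph. There is an initial node for the CPU and for each memory location. Each access creates a new node for the CPU and a new node for the accessed location. Both new nodes receive edges from the two nodes they replace.

Let $\mathrm{len}(i,y)$ be the distance from the initial node of input position $i$ to the final node of output position $y$.

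**Lemma 4.1.** *For every access pattern and every $i$, we have $\sum_y2^{-\mathrm{len}(i,y)}\le1$. If a pattern of length $L$ has positive probability on an input with ranks $\pi$, then $\sum_i\mathrm{len}(i,\pi(i))\le2L$.*

*Proof.* Out-degrees are at most 2, and final nodes are sinks. A random walk from input $i$ therefore ends at output $y$ with probability at least $2^{-\mathrm{len}(i,y)}$. This gives the first claim. In a correct execution the balls reach their outputs along vertex-disjoint paths, and there are $2L$ non-initial nodes. This gives the second. ∎

### 4.2 Warmup: A Cost Paid Even on Sorted Inputs

The following is the shifting argument of [5, Theorem 4.8], started from an arbitrary input.

**Lemma 4.2.** *If all keys of $x$ exceed $-N$, then $T(x)=\Omega(N\Lambda)$.*

*Proof.* Let $n=\lfloor\min\{N^{1/5},\ln(1/\delta)/(4\epsilon)\}\rfloor$, so that $\log(n+1)=\Omega(\Lambda)$. For $0\le u\le n$, form $x^{(u)}$ by giving the $u$ records of highest rank the key $-N$. The rank of every other record rises by $u$.

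By (1), the pattern produced on $x$ is possible on every $x^{(u)}$, except with probability $n^2e^{\epsilon n}\delta\le N^{2/5}\delta^{3/4}\le1/2$. If such a pattern has length $L$, then Lemma 4.1 and Jensen's inequality give
$$2L\ge\sum_{i:\,\pi(i)\le N-n}\frac1{n+1}\sum_{u=0}^n\mathrm{len}(i,\pi(i)+u)\ge(N-n)\log(n+1).\qquad∎$$

### 4.3 Shifting Small Groups

Suppose that a group of $g$ records is shifted by a random amount up to $w$. The access pattern can reveal only about $\epsilon g$ bits of the shift. Each of these records must then follow a path of length about $\log w-\epsilon g$.

**Lemma 4.3.** *Partition the records of a permutation $\pi$ into groups of size at most $g\le g^*$, and let $G(i)$ be the group of $i$. Give each group $G$ an amplitude $w_G\in[1,N/2]$. Define*
$$W=\sum_i\max\{0,\ \log w_{G(i)}-2\epsilon g\}.$$
*There are integers $z_G$ with $|z_G|\le w_G$, all nonnegative or all nonpositive, such that the input $x'_i=\pi(i)+z_{G(i)}$ satisfies:*

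*(a) $T(x')=\Omega(N\Lambda+W)$;*

*(b) $\sum_i\mu_i=O(Ng\log^3N)$, where $\mu_i=\max_{r\ge1}\frac1r\,\#\{l:|x'_l-x'_i|\le r\}$.*

*Proof.* Call $i$ *low* if $\pi(i)\le(N+1)/2$. We assume that the low records contribute at least $W/2$, and we shift upward. The other case is symmetric.

*Freezing groups.* Let $\tau=g\lceil3\log N\rceil+1$. Freeze each group independently with probability $1/2$. Any $\tau-1$ consecutive ranks meet at least $3\log N$ groups. So, except with probability $N^{-2}$, every such interval contains a frozen record.

Let $I$ be the set of unfrozen low records. Its contribution to $W$ has expectation at least $W/4$, and is therefore at least $W/8$ with probability at least $1/7$. Fix a choice with both properties.

*Random shifts.* Frozen groups get $z_G=0$. Every other group independently gets $z_G=u\tau$, where $u$ is uniform in $\{0,\dots,n_G-1\}$ and $n_G=\lfloor w_G/\tau\rfloor+1\ge w_G/\tau$. Let $\pi'$ denote the resulting ranks. For $i\in I$, put
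$$h_i=\max\{0,\ \log n_{G(i)}-2\epsilon g-2\}.$$
We claim that $\mathrm{len}(i,\pi'(i))\ge h_i$ with probability at least $1/2$, over the shifts and the algorithm's coins.

To prove this, assume $h_i>0$ and fix the shifts of all groups except $G=G(i)$. Let $y_u$ be the rank of $i$ when $z_G=u\tau$. The possible keys of $i$ lie in $[1,N]$, and a frozen key lies strictly between any two of them. So the ranks $y_u$ are strictly increasing.

Let $A_u$ be the event $\mathrm{len}(i,y_u)<h_i$, and let $\Pr_u$ refer to the run with $z_G=u\tau$. By Lemma 4.1, any pattern satisfies at most $2^{h_i}\le n_Ge^{-\epsilon g}/4$ of the events $A_u$. By (1) and $g\le g^*$,
$$\frac1{n_G}\sum_u\Pr\nolimits_u[A_u]\le\frac{e^{\epsilon g}}{n_G}\sum_u\Pr\nolimits_0[A_u]+ge^{\epsilon g}\delta\le\frac14+\frac14.$$
This proves the claim.

*Part (a).* Let $H=\sum_{i\in I}h_i$. Then $H\ge W/8-N(\log\tau+2)\ge W/8-O(N\Lambda)$. Define
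$$F(x')=\sum_{i\in I}h_i\Pr[\mathrm{len}(i,\pi'(i))\ge h_i\mid x'].$$
We have $0\le F\le H$ and $\mathbb EF\ge H/2$. So $F(x')\ge H/4$ with probability at least $1/3$. Lemma 4.1 gives $2T(x')\ge F(x')$. For these $x'$, we get $T(x')\ge W/64-O(N\Lambda)$. Combining this with Lemma 4.2 yields (a).

*Part (b).* Fix $i$, condition on $z_{G(i)}$, and fix an integer $v$. At most one record of $G(i)$ and at most one frozen record have key $v$. Any other record $l$ has key $v$ with probability at most $\tau/w_{G(l)}$, and only if $|v-\pi(l)|\le w_{G(l)}$. This probability is thus at most $\tau/\max\{1,|v-\pi(l)|\}$.

Summing over $l$, the expected number of records with key $v$ is $O(\tau\log N)$. Up to a factor of 2, the maximum defining $\mu_i$ can be restricted to $O(\log N)$ powers of two. Hence $\mathbb E\mu_i=O(\tau\log^2N)=O(g\log^3N)$. By Markov's inequality, (b) holds with probability at least $3/4$.

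Since $1/3+3/4>1$, some $x'$ satisfies both (a) and (b). ∎

### 4.4 Completing the Proofs

*Proof of the lower bounds in Theorem 1.2.* An infinite hereditary class has a member of every length, so the first row follows from Lemma 4.2.

For the other rows, apply Lemma 4.3 with singleton groups and a common amplitude $w$. This gives $T(x')=\Omega(N\Lambda+N\log w)$. It remains to choose $\pi$ so that $x'$ lies in the required family.

For runs and monotone subsequences, let $\pi$ list the residue classes modulo $w$ one after another, each in increasing order. Each class remains a sorted run in $x'$.

For inversions, let $\pi$ be the identity. Two records inverted in $x'$ are fewer than $w$ positions apart, so there are at most $wN$ inversions. Each rank is also within $w$ of its position, so $r_k(i)\le k+2w$ for all $i$. Taking the amplitude $w=2^{B/N}/4$ gives $\Phi_k(x')\le B$ and proves the last row. ∎

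*Proof of Theorem 1.3.* For each $r\ge0$, join the records of $\pi$ that are at distance at most $r$. The connected components of all these graphs form a laminar family. Take as groups its maximal members of size at most $g$. They partition the records.

Let $d_G$ be the distance from $G$ to the nearest record outside it. By maximality, the component containing $G$ at threshold $d_G$ has more than $g$ records. Hence $r_g(i)\le gd_G$ for every $i\in G$.

Apply Lemma 4.3 with $w_G=\min\{d_G,N/2\}\ge d_G/2$. Then $W\ge\Phi_g(\pi)-2\epsilon gN-N\log(2g)$. Since $\log(2g)=O(\Lambda)$, part (a) gives the time bound.

Records $i,l$ in the same group receive the same shift. For records in different groups, the shifts differ by at most $\max\{w_{G(i)},w_{G(l)}\}\le\mathrm{dist}(i,l)$. In both cases $|x'_i-x'_l|\le2\,\mathrm{dist}(i,l)$. By the definition of $\mu_i\ge1$, their distance in the plot of $x'$ satisfies
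$$\mathrm{dist}'(i,l)\le2\mu_i\,\mathrm{dist}(i,l).\tag{6}$$
Thus $\Phi_m(x')\le\Phi_m(\pi)+\sum_i\log(2\mu_i)$ for all $m$. By part (b) and concavity, the sum is at most $N\log(g\log^3N)+O(N)$. ∎

*Proof of Corollary 1.4.* Let $q=\lfloor\sqrt{N/g}\rfloor-1$. Divide the first $gq^2$ positions, and the first $gq^2$ ranks, into blocks of length $g$, numbered from 0. For $0\le a,b<q$, let $\pi$ map position block $aq+b$ increasingly onto rank block $bq+a$. Let $\pi$ fix the remaining positions. There are at least $g$ and at most $o(N)$ of these.

Every record has $r_{g-1}(i)\le g$. Distinct points $(aq+b,\,bq+a)$ are at distance at least $q-1$. Records in different blocks are therefore at distance at least $g(q-2)\ge\sqrt N$. It follows that $r_g(i)\ge\sqrt N$ for all but $o(N)$ records.

Since $2\epsilon g\le(\ln N)/4$, Theorem 1.3 gives an input $x'$ with $T(x')=\Omega(N\log N)$ and $\Phi_{g-1}(x')=O(N\log\log N)$. All but $N/g$ pairs of adjacent records are at distance 1 in $\pi$. By (6),
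$$U(x')\le(N/g)\log N+\sum_i\log(2\mu_i)=O(N\log\log N).\qquad∎$$

*Proof of Corollary 1.5.* Statement 2 implies statement 1 by Theorem 1.1.

Suppose that statement 2 fails. Then there are constants $C,\beta>0$ such that, for infinitely many $N$, some $\pi\in\mathcal F$ has $\Phi_g(\pi)\ge\beta N\log N$ with $g=\lceil C\log N\rceil$. Choose a constant $\epsilon$ so small that $g\le g^*$ and $2\epsilon g\le(\beta/2)\log N$ for large $N$.

For any $(\epsilon,\delta)$-differentially oblivious algorithm, Theorem 1.3 now gives inputs $x'$ with $T(x')=\Omega(N\log N)$. For large $N$ they lie in $\mathcal F^*$, because $\log(g\log^3N)+O(1)\le5\log\log N$. So statement 1 fails. ∎
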